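# MUST A BEST RESPONSE BE MORE COMPLICATED THAN THE STRATEGIES IT ANSWERS?

Claude

*Autonomous unpublished manuscript*

Nachbar (1997) showed that, in many discounted repeated games, a best response to a belief that gives weight to every strategy in a complexity class lies *outside* that class. This paper asks whether it must lie *above* the class. Take any countable class of pure strategies closed under Turing computation, and a finite stage game in which the player has no weakly dominant action. The answer is governed by an integer $\kappa\ge2$ that depends only on the player's payoffs and discount factor. If $\kappa=2$, as in Matching Pennies, every best response, together with one member of the class, computes a list containing the whole class. If $\kappa\ge3$, as in a three-site congestion game with a patient player, some strategy computes no noncomputable member of the class and yet is, for every $\varepsilon>0$, a uniform $\varepsilon$-best response to some such belief. For generic payoffs and discount factors it is an exact best response. The beliefs used also give weight to strategies outside the class. Every value of $\kappa$ occurs, and different values require different amounts of computing power.

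KEYWORDS: Repeated games, Bayesian learning, computability, Turing degrees.

## 1. INTRODUCTION

### 1.1. *Overview*

A PLAYER IN A REPEATED GAME regards certain opposing strategies as conventional, say those that a Turing machine can implement. He is cautious, in that he assigns each of them positive probability. Nachbar (1997), hereafter N, proves that in many games such a player has no conventional best response. N reads this as saying that a best response is more complicated than the conventional strategies, and that enlarging the conventional set only drives its complexity higher (Section 1.2.3 and Remark 4 there).

Complexity is only partially ordered, however. A strategy can fail to belong to a class without being able to reproduce anything of interest in it. This paper asks how much computing power a best response must actually contain. The answer varies with the game and with the player's patience, in a way that the impossibility theorem does not reveal.

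The rest of this section describes the result, gives an example, and discusses related work. Section 2 has the definitions and Section 3 the formal statements. The longer proofs are in the Appendix.

### 1.2. *An Informal Exposition*

#### 1.2.1. *Short Lists*

Throughout, the stage game is finite and the player has no weakly dominant action. The conventional strategies are the pure strategies in a countable class closed under Turing computation.

A cautious player eventually predicts the play of any conventional opponent. It is tempting to conclude that his strategy must embody these predictions. But the strategy records only what he does, and he may be able to act well on much less information.

Suppose that in each period he is told only that the opponent's next action lies in a list of $k$ candidates. He picks an action that does well against all of them. If this is not the best reply to the action that he actually expects, he is tempted to deviate. He resists if he fears that a deviation will be punished. Call $k$ *safe* if this works for every list of $k$ candidates, and let $\kappa$ be the smallest $k$ that is not safe.

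On the computational side, a *$k$-excluder* is a rule that reads a sequence over $k$ symbols and names one symbol that will not come next. It must eventually be right on every sequence in the class. A 2-excluder predicts perfectly, and it can be used to list the class. Excluding becomes easier as $k$ grows.

#### 1.2.2. *The Main Result*

The Theorem says that $\kappa$ is exactly the level of this scale that optimization requires.

Every best response to a cautious belief computes a $\kappa$-excluder, given one member of the class as an auxiliary input. When $\kappa=2$, it therefore lists the whole class.

When $\kappa\ge3$, there is a strategy that computes no $(\kappa-1)$-excluder and no noncomputable member of the class, and that is a best response to some cautious belief. Optimization here is exact for generic payoffs and discount factors, and within any prescribed $\varepsilon>0$ otherwise. Thus the conventional set may contain the halting problem and all its finite iterates, while a best response computes none of them.

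Two restrictions should be kept in mind. The second half of the result concerns specially constructed beliefs, which give weight to nonconventional strategies as well, as N's definition permits. And it depends on conventional strategies being pure: Section 3.4 shows that randomizing opponents bring every game back to level 2.

#### 1.2.3. *The Argument*

If $k$ is not safe, there is a finite pattern of play, a *trap*, that an optimizing player cannot fall into infinitely often. At each step of the trap the opponent needs one of only $k$ actions. The difficulty is that a patient player may enter the trap and escape at any step. The proof considers the deepest step to which a conventional opponent can reliably lure him. At the next step, his strategy must be excluding one of $k$ possibilities.

The converse has two parts. The first builds a rule for producing lists that is eventually right against every conventional opponent, but is otherwise as uninformative as possible. The second builds a cautious belief under which acting on those lists is optimal.

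### 1.3. *An Example*

Each period, the players choose among three sites, worth 6, 4, and 3. Player 1 receives the value of his site unless player 2 chooses it too:

| | Site 1 | Site 2 | Site 3 |
|---|---|---|---|
| **Site 1** | 0 | 6 | 6 |
| **Site 2** | 4 | 0 | 4 |
| **Site 3** | 3 | 3 | 0 |

His minmax payoff is $8/3$. The game satisfies N's Assumption M, so N's theorem applies at every discount factor $\delta$.

Given a list of two sites, player 1 can go to the third and earn at least 3. He forgoes at most 3 in the current period by doing so. The threat of being minmaxed deters him from deviating if

$$3(1-\delta)\le\delta\,(3-8/3),$$

that is, if $\delta\ge0.9$. Hence $\kappa=2$ for $\delta<0.9$ and $\kappa=3$ for $\delta\ge0.9$.

Below the threshold, every best response to a cautious belief lists the conventional set, given one of its members. Above the threshold, some exact best response to a cautious belief computes no noncomputable conventional strategy. At a fixed $\delta\ne0.9$, small changes in payoffs do not affect either conclusion.

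### 1.4. *Remarks on the Literature*

#### 1.4.1. *Learning in Games*

N was written in response to Kalai and Lehrer (1993), and Nachbar (2005) generalizes it. Norman (2022) obtains positive results by weakening learnability. Wyeth, Hutter, Leike, and Taylor (2025) do so with classes of randomizing strategies built from reflective oracles. These papers ask whether best responses belong to the class, rather than how they compare with it when they do not. Nachbar and Zame (1996) and Dargaj and Simonsen (2020) study noncomputable best responses to a single computable strategy.

Supporting a strategy by a belief that deviations will be punished is a familiar device. Its use with a belief that covers all computable environments is the "dogmatic prior" of Leike and Hutter (2015).

#### 1.4.2. *Prediction in Logic*

Jockusch (1972) identified the oracles that can list the computable sequences. Excluders are relatives of the predictors of Blass (1994) and the $k$-branching trees of Newelski and Rosłanowski (1993). Ongay-Valverde and Tveite (2018) study predictors computed by oracles. Ongay-Valverde and Schweber (2018) prove a hierarchy theorem for the dual problem, that of escaping all computable $k$-branching trees.

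The proof of Proposition 3 borrows from this literature. Its counting step is an effective version of Lemma 3.1 of Brendle and Shelah (2003). Its use of effectively closed sets follows Jockusch and Soare (1972) and Liu (2015). Proposition 1 uses identification by enumeration (Gold (1967)) and a step resembling the locking argument of Blum and Blum (1975). I have not found the index $\kappa$, or the hierarchy of Proposition 3 for opponents that react to the forecaster, in earlier work.

## 2. SOME BACKGROUND

### 2.1. *Basic Definitions*

Only player 1's payoffs matter. The stage game $G$ consists of a finite set $A$ of actions for player 1, a finite set $B$ of actions for player 2, called *columns*, and a payoff function $u:A\times B\to\mathbb R$. Let

$$\bar u(b)=\max_a u(a,b),\qquad \ell(a,b)=\bar u(b)-u(a,b).$$

Let $m$ be player 1's minmax payoff in mixed actions. He has a mixed action that guarantees $m$, and $\min_{b'}u(a,b')\le m\le\bar u(b)$ for all $a$ and $b$.

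As in N, action $a$ is *weakly dominant* if $\ell(a,b)=0$ for all $b$. **I assume throughout that no action is weakly dominant.** The game has *unique best replies* if for each $b$ exactly one $a$ has $\ell(a,b)=0$.

The game is repeated with perfect monitoring. Payoffs are discounted averages, $(1-\delta)\sum_{t\geq1}\delta^{t-1}u(a_t,b_t)$, with $\delta\in[0,1)$. Given a pure strategy $s$ for player 1, a history is *$s$-consistent* if his actions in it are those prescribed by $s$.

### 2.2. *Conventional Strategies*

A function between sets of finite objects, such as a pure strategy, is identified with a binary sequence by a standard coding. Say that $X$ *computes* $Y$ if a Turing machine with oracle $X$ computes $Y$. Write $X\oplus Y$ for the two oracles together, and $[k]$ for $\{1,\dots,k\}$.

A *complexity class* is a nonempty countable set $\mathcal I$ of binary sequences that contains everything computable from finitely many of its members (a countable Turing ideal). Examples are the computable sequences and the arithmetical sequences. Every countable set of sequences lies in some complexity class.

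Fix $\mathcal I$. The *conventional* strategies are the pure strategies in $\mathcal I$. They form a neutral set in the sense of N.

### 2.3. *Beliefs and Optimization*

A *belief* is a probability distribution over player 2's behavior strategies. It is *cautious* if it gives each conventional strategy positive probability. It may give weight to other strategies too.

A strategy is a *uniform $\varepsilon$-best response* to a belief if, at every history to which the strategy and the belief together give positive probability, its continuation is within $\varepsilon$ of optimal against the posterior. A *best response* is a uniform 0-best response. If the belief is cautious and the strategy $s$ is pure, the histories in question are exactly the $s$-consistent ones.

### 2.4. *Measuring Complexity*

DEFINITION 1: For $k\ge2$, a *$k$-excluder* is a function $F$ from finite words over $[k]$ to $[k]$ such that, for every sequence $x$ over $[k]$ in $\mathcal I$,

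$$F(x_1,\dots,x_t)\ne x_{t+1}\quad\text{for all but finitely many }t.$$

The *exclusion number* of $X$ is the least $k$ such that $X\oplus Y$ computes a $k$-excluder for some $Y\in\mathcal I$. It is $\infty$ if there is no such $k$.

A $k$-excluder yields a $(k+1)$-excluder if one reads the symbol $k+1$ as $k$. So a lower exclusion number means more computing power. Members of $\mathcal I$ have exclusion number $\infty$, because any $F\in\mathcal I$ fails on the sequence $x_{t+1}=F(x_1,\dots,x_t)$.

DEFINITION 2: A *catalog* is an infinite binary table whose rows include every member of $\mathcal I$. Say that $X$ is *uninformative* if, for all $Y,Z\in\mathcal I$, $X\oplus Y$ computes $Z$ only when $Y$ alone does.

A catalog computes every conventional strategy. An uninformative oracle computes none but the computable ones.

## 3. THE COMPLEXITY OF A BEST RESPONSE

### 3.1. *Safe Lists*

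DEFINITION 3: An integer $k\ge1$ is *safe* at $(G,\delta)$ if there are a number $v\ge m$ and, for each nonempty $S\subset B$ with at most $k$ elements, an action $a(S)$ such that

$$u(a(S),b)\ge v\quad\text{and}\quad(1-\delta)\,\ell(a(S),b)\le\delta(v-m)\qquad\text{for all }b\in S.\tag{1}$$

It is *strictly safe* if, in addition, $G$ has unique best replies and $v$ and $a(\cdot)$ can be chosen so that the second inequality is strict whenever $\ell(a(S),b)>0$. Let $\kappa(G,\delta)$ be the least $k$ that is not safe.

Taking $v=m$ shows that 1 is safe, and strictly safe if best replies are unique. Clearly $\kappa$ is nondecreasing in $\delta$. Moreover,

$$2\le\kappa(G,\delta)\le\min\{\#A,\#B\}.$$

To see the upper bound, note that an action satisfying (1) against every column would force $v=m$ and would be weakly dominant. So, given $v$, each action violates (1) at some column. Choosing one such column per action gives a set $S$ that no action can serve.

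Thus $\kappa=2$ whenever either player has two actions. The same holds in Rock/Scissors/Paper at every $\delta$. Against the list {Rock, Paper}, only Paper guarantees $m$. It guarantees no more than $m$, and it is not a best reply to Paper.

Call $\delta$ *critical* if $(1-\delta)\ell(a,b)=\delta(u(a',b')-m)$ for some $a,b,a',b'$ with $\ell(a,b)>0$. Each game has finitely many critical values. In (1), $v$ can always be raised to the smallest of the payoffs $u(a(S),b)$ with $b\in S$. Hence, if best replies are unique and $\delta$ is not critical, every safe $k$ is strictly safe.

Every value of $\kappa$ occurs. Extend the example to $n\ge3$ sites with values $r_1>\dots>r_n>0$, close enough together that $r_n>(n-1)/\sum_i r_i^{-1}$. The right-hand side is then $m$. For $2\le k<n$, the integer $k$ is safe iff

$$\delta\ge\frac{r_1-r_{k+1}}{r_1-m}.$$

For sufficiency, take $v=r_{k+1}$ and choose the best unlisted site. For necessity, consider $S=[k]$ and $b=2$. So as $\delta$ rises in this one game, $\kappa$ passes through $2,3,\dots,n$.

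### 3.2. *Main Results*

The first proposition gives the lower bound on computing power. Its proof, like those of the other propositions and of Lemma C, is in the Appendix.

PROPOSITION 1: *If $k$ is not safe, there is an $\bar\varepsilon>0$, depending only on $G$, $\delta$, and $k$, such that every pure uniform $\bar\varepsilon$-best response to a cautious belief has exclusion number at most $k$.*

The converse needs a device for producing lists. Fix $k\ge1$. A *node* is a pair $(n,y)$, where $n\ge1$ and $y$ is a finite word over $[n]$. A *list* on $[n]$ is a nonempty subset with at most $k$ elements. A *$k$-forecaster* $X$ assigns a list $X(n,y)$ on $[n]$ to every node $(n,y)$.

A *challenger* on $[n]$ is a function $\varphi$ from finite sequences of (list, symbol) pairs to $[n]$. Started at $(n,y)$ against $X$, it generates

$$S_t=X(n,yb_1\cdots b_{t-1}),\qquad b_t=\varphi\big((S_1,b_1),\dots,(S_{t-1},b_{t-1})\big).$$

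The challenger thus sees past lists but not the current one. The forecaster is *accurate* if, for every $n$ and every challenger in $\mathcal I$ started at $(n,\varnothing)$, $b_t\in S_t$ for all but finitely many $t$.

LEMMA C: *An oracle computes a 2-excluder iff it computes a catalog, and iff it computes an accurate 1-forecaster.*

PROPOSITION 2: *If $k$ is safe, every accurate $k$-forecaster computes a pure strategy $s$ that is, for each $\varepsilon>0$, a uniform $\varepsilon$-best response to some cautious belief. If $k$ is strictly safe, $s$ can be taken to be a best response to some cautious belief.*

PROPOSITION 3: *For each $k\ge2$ there is an accurate $k$-forecaster that is uninformative and has exclusion number greater than $k$.*

These combine to give the main result.

THEOREM: *Fix a complexity class $\mathcal I$, a finite stage game $G$ in which player 1 has no weakly dominant action, and $\delta\in[0,1)$. Let $\kappa=\kappa(G,\delta)$.*

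1. *There is an $\bar\varepsilon>0$ such that every pure uniform $\bar\varepsilon$-best response to a cautious belief has exclusion number at most $\kappa$. If $\kappa=2$, every such strategy, together with some member of $\mathcal I$, computes a catalog.*

2. *There is a pure strategy $s$ with exclusion number exactly $\kappa$ that is, for each $\varepsilon>0$, a uniform $\varepsilon$-best response to some cautious belief. If $\kappa-1$ is strictly safe, $s$ is a best response to some cautious belief. This is the case when best replies are unique and either $\kappa=2$ or $\delta$ is not critical.*

3. *If $\kappa\ge3$, the strategy in statement 2 can be chosen to be uninformative.*

PROOF: Statement 1 follows from Proposition 1 and Lemma C.

For the rest, note that $k=\kappa-1$ is safe. If $\kappa=2$, a catalog exists because $\mathcal I$ is countable, and Lemma C gives an accurate 1-forecaster $X$. If $\kappa\ge3$, take $X$ from Proposition 3. In either case, obtain $s$ from Proposition 2. By statement 1, its exclusion number is at most $\kappa$, which settles the case $\kappa=2$. If $\kappa\ge3$ then, since $X$ computes $s$, the strategy is uninformative and has exclusion number greater than $\kappa-1$. *Q.E.D.*

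REMARK 1: For exact optimization, the restriction to pure strategies in statement 1 loses nothing. An oracle that computes the probabilities of a behavior strategy to any precision also computes a pure strategy in its support. By N's Lemma S, every pure strategy in the support of a best response is a best response.

REMARK 2: A cautious belief itself always has exclusion number 2. Against a fixed action of player 1 and any sequence of columns in $\mathcal I$, the probability that it assigns to the correct next column tends to one (see Step 2 in the proof of Proposition 1). Approximating its forecasts therefore yields a 2-excluder. So when $\kappa\ge3$, the strategy in statement 2 cannot compute the forecasts of any cautious belief, including those to which it responds.

### 3.3. *Turing Implementable Strategies*

Let $\mathcal I$ be the computable sequences, which is the setting of N's Proposition 4. Say that an oracle *suffices* for $(G,\delta)$ if it computes a pure strategy that is, for each $\varepsilon>0$, a uniform $\varepsilon$-best response to some cautious belief.

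An oracle is *high* if it computes a function that eventually exceeds each computable function. It is *PA* if it computes a complete consistent extension of Peano arithmetic. Jockusch (1972) proved that an oracle computes a catalog of the computable sequences iff it is high or PA.

COROLLARY: *Let $\mathcal I$ be the computable sequences, and consider games in which player 1 has no weakly dominant action.*

1. *Every high or PA oracle suffices for every $(G,\delta)$. If $\kappa(G,\delta)=2$, no other oracle does.*

2. *For each $k\ge2$, there is a single oracle that suffices for $(G,\delta)$ iff $\kappa(G,\delta)>k$.*

PROOF: Statement 1 follows from Jockusch's theorem, Lemma C, Proposition 2 with $k=1$, and statement 1 of the Theorem.

For statement 2, take the forecaster of Proposition 3. If $\kappa>k$, it suffices by Proposition 2. If $\kappa\le k$, it does not, by statement 1 of the Theorem. *Q.E.D.*

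REMARK 3: Some PA oracles do not compute the halting problem (Jockusch and Soare (1972)). So although no Turing machine suffices at any discount factor, in none of these games is the halting problem needed.

### 3.4. *Extensions*

#### 3.4.1. *Randomizing Opponents*

Call a belief *fully cautious* if it also gives positive probability to each behavior strategy in $\mathcal I$ that uses finitely many mixed actions, all with rational probabilities. Short lists are then of no help.

PROPOSITION 4: *For every $G$ without a weakly dominant action and every $\delta\in[0,1)$, there is an $\bar\varepsilon>0$ with the following property. If an oracle computes, to any precision, the probabilities of a uniform $\bar\varepsilon$-best response to a fully cautious belief, then it has exclusion number 2.*

In particular, N's Proposition 5, on randomizing Turing machines, holds at every discount factor. This addresses N's Remark 7. Nachbar (2005) treats patient players under the further assumption that the pure action maxmin payoff is below $m$.

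#### 3.4.2. *What Is Not Settled*

For $\kappa\ge3$, the Corollary places the sufficient oracles between consecutive levels of the hierarchy. It does not show that two games with the same $\kappa$ have the same sufficient oracles. Nor do I know whether statements 2 and 3 of the Theorem hold if beliefs must give probability one to the conventional set. Statement 1 does cover such beliefs.

## APPENDIX

Subtract $m$ from all payoffs, so that $m=0$. Let $M=\max u\ge0$ and $K=\max u-\min u$.

**PROOF OF LEMMA C:** Let $F$ be a 2-excluder. Extend each finite word to an infinite sequence by always appending the symbol that $F$ does not name. Every member of $\mathcal I$ is obtained in this way, so these sequences form a catalog.

Given a catalog and $n$, decode its rows as challengers on $[n]$, using a computable decoding under which every challenger in $\mathcal I$ appears. Define $X(n,y)$ by recursion on the length $|y|$. Among the first $|y|$ rows, take the first that would have generated $y$ against the lists already assigned, and list its next symbol. If there is no such row, list $\{1\}$. Against a challenger in $\mathcal I$, some row is never refuted. The first such row is eventually used forever, so $X$ is accurate.

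Finally, an accurate 1-forecaster gives a 2-excluder: take $n=2$ and name the unlisted symbol. *Q.E.D.*

**PROOF OF PROPOSITION 1:**

*Step 1: The trap.* Because $k$ is not safe, the continuous function

$$f(v)=\max_{1\le\#S\le k}\ \min_{a}\ \max_{b\in S}\ \max\{v-u(a,b),\ (1-\delta)\ell(a,b)-\delta v\}$$

is positive on $[0,M]$. Let $\theta>0$ be its minimum there. Put $v_j=M-j(1-\delta)\theta$, and let $D\ge1$ be the least index with $v_D<0$.

For $i=1,\dots,D$, choose a map $e_i:A\to B$ that takes at most $k$ values and satisfies, for every $a$,

$$u(a,e_i(a))\le v_{D-i}-\theta\quad\text{or}\quad(1-\delta)\ell(a,e_i(a))\ge\delta v_{D-i}+\theta.\tag{2}$$

A *trap* is a run of periods $t+1,\dots,t+D$ in which $b_{t+i}=e_i(a_{t+i})$ for every $i$. Set $\bar\varepsilon=\frac12\min\{\theta,-v_D\}$. Let $s$ be a pure uniform $\bar\varepsilon$-best response to a cautious belief.

*Step 2: Against any conventional $\tau$, the path of $(s,\tau)$ contains finitely many traps.* Let $p_t$ be the probability that $s$ and the belief assign to the first $t$ periods of this path. The $p_t$ decrease to a limit $p_\infty$ that is at least the prior weight of $\tau$. So the posterior probability of the entire path, $p_\infty/p_t$, tends to one.

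Let $U_t$ be the actual average payoff from period $t$ on. At the start of period $t$, player 1 expects $U_t+o(1)$. By playing a best reply to $b_t$ and his maxmin mixture thereafter, he would expect at least $(1-\delta)\bar u(b_t)-o(1)$. Hence, for all large $t$,

$$U_t>(1-\delta)\bar u(b_t)-2\bar\varepsilon,\quad\text{or equivalently}\quad(1-\delta)\ell(a_t,b_t)<\delta U_{t+1}+2\bar\varepsilon.\tag{3}$$

Suppose that a trap occupies periods $t+1,\dots,t+D$, with $t$ large. We have $U_{t+D+1}\le M=v_0$. If $U_{t+i+1}\le v_{D-i}$, then (3) rules out the second alternative in (2) in period $t+i$. Therefore

$$U_{t+i}\le(1-\delta)(v_{D-i}-\theta)+\delta v_{D-i}=v_{D-i+1}.$$

By backward induction, $U_{t+1}\le v_D\le-2\bar\varepsilon$. This contradicts (3), since $\bar u\ge0$.

*Step 3: Probes.* A *probe* is a function in $\mathcal I$ from histories to $B\cup\{\text{stop}\}$. It can be launched at any history, and it is applied to the record of play since its launch. A probe *reaches depth $j$* if, whenever it is launched against $s$ at an $s$-consistent history,

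- it stops after a finite number of periods, at least $j$ of them, and
- its last $j$ periods satisfy $b=e_1(a),\dots,b=e_j(a)$, in that order.

The probe that stops at once reaches depth 0. No probe reaches depth $D$, since relaunching it each time it stops would be a conventional strategy producing infinitely many traps. So there are a $j<D$ and a probe $\pi$ such that $\pi$ reaches depth $j$ and no probe reaches depth $j+1$. Let $c:[k]\to B$ have the same range as $e_{j+1}$.

For $i\in[k]$, a *round with symbol $i$* consists of running $\pi$ until it stops and then playing $c(i)$ for one period. For an $s$-consistent history $h$ and a word $w$ over $[k]$, define $F_h(w)$ as follows. Starting at $h$, play rounds against $s$ with the successive symbols of $w$. Then run $\pi$ once more, arriving at a history $h'$. Let $F_h(w)$ be the least $i$ with $c(i)=e_{j+1}(s(h'))$. All runs of $\pi$ stop, so $s\oplus\pi$ computes $F_h(w)$ from $h$ and $w$.

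Let $x\in\mathcal I$ be a sequence over $[k]$. Consider the probe that plays rounds with symbols $x_1,x_2,\dots$ and stops after the first round whose final period has $b=e_{j+1}(a)$. Whenever this probe stops, its last $j+1$ periods have the required form. Since it does not reach depth $j+1$, there must be an $s$-consistent $h$ from which it never stops. For this $h$,

$$F_h(x_1,\dots,x_t)\ne x_{t+1}\quad\text{for every }t\ge0.\tag{4}$$

*Step 4: The excluder.* Using $s$, enumerate the $s$-consistent histories as $h_1,h_2,\dots$. Given $w$, find the least $i\le|w|$ such that $F_{h_i}$ has never named the next symbol along $w$, and set $F(w)=F_{h_i}(w)$. If there is no such $i$, set $F(w)=1$.

Along any $x\in\mathcal I$, the chosen index eventually settles on the least one satisfying (4). Thus $F$ is a $k$-excluder, and it is computed by $s\oplus\pi$. *Q.E.D.*

**PROOF OF PROPOSITION 2:** Identify $B$ with $[n]$. Let $X$ be an accurate $k$-forecaster, and let $S(h)=X(n,y)$, where $y$ is the sequence of columns in $h$. Take $v\ge0$ and $a(\cdot)$ as in (1), with strict inequalities if $k$ is strictly safe. Define $s(h)=a(S(h))$.

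Let $g(a,b)=\max_{a'\ne a}u(a',b)$. There is a $\gamma\ge0$ such that, for every list $S$ and every $b\in S$,

$$(1-\delta)\big[g(a(S),b)-u(a(S),b)\big]\le\delta v-\gamma.\tag{5}$$

Indeed, $\gamma=0$ works because $g\le\bar u$. In the strictly safe case, take $\gamma>0$. This is possible because either $a(S)$ is the unique best reply to $b$, making the left side negative, or (1) is strict. Fix $\varepsilon\ge0$ with $\varepsilon+\gamma>0$.

*Step 1: Temptation.* For an $s$-consistent $h$ and an opposing strategy or belief $\rho$, let $R(\rho,h)$ be the highest continuation payoff from a pure strategy that does not play $s(h)$ at $h$, minus the continuation payoff from $s$. Always $R\le K$. For a belief, $R$ is at most the posterior average of its values for the component strategies.

If $R(\rho,h)\le\varepsilon$ at every $s$-consistent $h$, then $s$ is a uniform $\varepsilon$-best response to $\rho$. To see this, split the gain from any pure alternative according to the history at which it first departs from $s$. These events are disjoint, and the gain conditional on each is at most $\varepsilon$.

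*Step 2: The components.* For an opposing strategy $\rho$, let $\rho^*$ agree with $\rho$ at $s$-consistent histories and minmax player 1 at all others. Fix $\eta\in(0,1)$ and put $r=-(1-\eta)\gamma+\eta K$.

Let $\rho_0$ choose uniformly from $S(h)$ with probability $1-\eta$, and uniformly from $B$ with probability $\eta$. Against it, $s$ expects at least $v-\eta K$ in every period. By (5), at every $s$-consistent $h$,

$$R(\rho_0^*,h)\le(1-\eta)(\delta v-\gamma)+\eta(1-\delta)K-\delta(v-\eta K)\le r.$$

Let $P(h)>0$ be the probability of $h$ under $(s,\rho_0)$.

Enumerate player 2's conventional strategies as $\tau_1,\tau_2,\dots$, and let $z^i$ be the path of $(s,\tau_i)$. Replacing each past list $S$ by the action $a(S)$ turns $\tau_i$ into a challenger in $\mathcal I$. By accuracy, there is a $T_i$ such that $\tau_i(h)\in S(h)$ at every history $h$ along $z^i$ of length at least $T_i$. At those histories, (1) and (5) give $R(\tau_i^*,h)\le-\gamma$, and so

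$$(1-\eta)R(\tau_i^*,h)+\eta R(\tau_i,h)\le r.\tag{6}$$

*Step 3: The belief.* Let $h^i$ be the first $T_i$ periods of $z^i$, and let $w_i=\eta2^{-i}P(h^i)$. Let $\mu$ give weights proportional to $1$ on $\rho_0^*$, to $(1-\eta)w_i$ on $\tau_i^*$, and to $\eta w_i$ on $\tau_i$. This belief is cautious.

Fix an $s$-consistent $h$. Before normalization, $\rho_0^*$ has posterior mass $P(h)$. The pair $(\tau_i^*,\tau_i)$ retains its prior masses if $h$ lies along $z^i$, and has mass zero otherwise.

If the pair survives and $|h|\ge T_i$, then (6) applies to it. If it survives and $|h|<T_i$, then $w_i\le\eta2^{-i}P(h)$. So all pairs of the latter kind together have posterior probability at most $\eta$. Hence

$$R(\mu,h)\le r+\eta(K-r).$$

The right side does not depend on $h$, and it tends to $-\gamma$ as $\eta\to0$. For small $\eta$ it is below $\varepsilon$, and Step 1 applies. *Q.E.D.*

**PROOF OF PROPOSITION 3:** The $k$-forecasters form a compact product of finite sets. A subset of a computable product of finite sets is *$Y$-closed* (that is, $\Pi^0_1(Y)$) if its complement is a union of cylinders that $Y$ can enumerate. By compactness, if such a set is empty, $Y$ can discover this in finite time, uniformly in the enumeration.

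*Step 1: Bundles and cells.* The *rank* of the node $(n,y)$ is $n+|y|$. A *stem* of height $T$ assigns lists to the finitely many nodes of rank below $T$. Its *frontier* is the set of nodes of rank $T$.

A *promise* at a node is a challenger started there. It need not belong to $\mathcal I$. A forecaster *keeps* the promise if $b_t\in S_t$ for every $t$. The promise's *path* is the sequence of nodes that it visits.

A *bundle* is specified by a stem and at most $k$ promises at each frontier node. It is the set of forecasters that extend the stem and keep the promises. A *cell* is a bundle specified with exactly one promise at each frontier node. In particular, the intersection of at most $k$ cells with the same stem is a bundle.

(F1) *Every bundle is nonempty. If a longer stem extends the bundle's stem and breaks none of its promises, the members of the bundle that extend the longer stem again form a bundle.*

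For the first claim, assign lists in order of rank. At most $k$ promises pass through any node, because all of them started at the same frontier node. Their symbols at that node depend only on lists of lower rank. List those symbols, or $\{1\}$ if there are none. For the second claim, move each promise to the node that it has reached on the new frontier, and replace it by its continuation.

(F2) *Every bundle contains a cell. By (F1), the cell's stem can be made to agree with any given member of the bundle up to any given rank.*

Choose a member $X$ against which the promises have the largest possible number of distinct paths. Extend the stem along $X$ until those paths occupy distinct nodes, and move the promises as in (F1). At each new frontier node retain one of the promises there, or add an arbitrary one if there is none. This defines a cell.

Suppose that a member $X'$ of this cell breaks a discarded promise located at the frontier node $\nu$. Then the promises at $\nu$ do not all produce the same symbols against $X'$. Let $\nu'$ be the first node of their common path at which they disagree.

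Form a new forecaster as follows. Use $X$ except at $\nu$ and its descendants. Use $X'$ on the path from $\nu$ up to, but not including, $\nu'$. Fill in the remaining nodes as in (F1). The result belongs to the original bundle. It splits the promises at $\nu$ and leaves all other paths unchanged, contradicting the choice of $X$. So the cell is contained in the bundle.

(F3) *Fix a stem $p$ and a $Y$-closed set $E$ of forecasters. The profiles of promises whose cell with stem $p$ lies in $E$ form a $Y$-closed set, uniformly in $p$ and $E$.*

The profiles range over a computable product of finite sets. By (F1), a cell fails to lie in $E$ iff some longer stem breaks none of its promises and lies within a cylinder enumerated in the complement of $E$. Whether a given stem breaks a promise is decided by a finite part of the profile.

*Step 2: The construction.* A *condition* is a set of forecasters that contains a cell and is $Y$-closed for some $Y\in\mathcal I$. The whole space is a condition. I construct a decreasing sequence of conditions, attending to one task at each stage. There are countably many tasks. Some create countably many further tasks, and all are scheduled so that each is eventually treated. By compactness, the conditions have a common member, which will be the required forecaster.

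Below, $C$ is the current condition and $\Phi$ ranges over oracle programs.

*Task A: Accuracy against a challenger $\varphi\in\mathcal I$ on $[n]$.* By (F2), $C$ contains a cell of height at least $n$. Started at $(n,\varnothing)$ against its stem, $\varphi$ arrives at a frontier node. Restrict $C$ to the forecasters that extend this stem and keep the continuation of $\varphi$ as a promise at that node.

Since $k\ge2$, adding this promise to the cell gives a bundle. So the restricted set contains a cell, and it is a condition. All its members eventually list the symbols of $\varphi$.

*Task B: Given $\Phi$ and $Y\in\mathcal I$, ensure that $\Phi^{X\oplus Y}$ is not a $k$-excluder.* Choose $Y'\in\mathcal I$ that computes $Y$ and for which $C$ is $Y'$-closed. For a word $w$ over $[k]$ and $c\in[k]$, let

$$E(w,c)=\{X\in C:\ \Phi^{X\oplus Y}(w)\text{ does not halt with output }c\}.$$

These sets are uniformly $Y'$-closed. If $\bigcap_cE(w,c)$ contains a cell for some $w$, pass to this condition. The program then has no output in $[k]$ at $w$.

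Otherwise, for every stem $p$ and word $w$, there is a $c$ such that no cell with stem $p$ lies in $E(w,c)$. For if each of the $k$ sets contained such a cell, their intersection would contain a bundle, and hence a cell. By (F3), $Y'$ can search for and find such a $c$. Call it $c(p,w)$.

Let $p_0,p_1,\dots$ be a computable enumeration in which every stem occurs infinitely often. Define

$$x_{t+1}=c\big(p_t,(x_1,\dots,x_t)\big).$$

Then $Y'$ computes $x$, so $x\in\mathcal I$. For each $N$, create the task of ensuring that $\Phi^{X\oplus Y}(x_1,\dots,x_t)=x_{t+1}$ for some $t\ge N$.

To carry out this task at a later condition $C'\subset C$, take a cell $Q\subset C'$ and a $t\ge N$ such that $p_t$ is the stem of $Q$. By the choice of $x_{t+1}$, some $X\in Q$ gives the desired output. That computation reads finitely many lists. Restrict $C'$ to the forecasters that agree with $X$ on them. By (F2), the result is a condition. Together, these tasks make the program fail on $x$ infinitely often.

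*Task C: Given $\Phi$ and $Y,Z\in\mathcal I$ such that $Y$ does not compute $Z$, ensure that $\Phi^{X\oplus Y}\ne Z$.* Take a cell $Q\subset C$, with stem $p$. There are two easy cases.

- Some $X\in Q$ makes the program halt at some $t$ with an output other than $Z(t)$. Then fix the lists read by that computation, as in Task B.
- For some $t$, the program diverges at $t$ throughout some cell contained in $Q$. Then restrict $C$ to the forecasters for which it diverges at $t$.

In both cases the result is a condition and the task is done. I show that one of these cases must occur.

Suppose that neither does. Let $\mathcal P$ be the set of profiles whose cell with stem $p$ has no two members on which the program halts with different outputs at the same input. By (F1), $\mathcal P$ is $Y$-closed. It contains the profile of $Q$.

Let $Q'$ be the cell of any profile in $\mathcal P$. Since $k\ge2$, $Q\cap Q'$ is a bundle, so it contains a cell. Hence for each $t$ it has a member on which the program halts at $t$, necessarily with output $Z(t)$.

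It follows that $Z(t)$ is the unique $c$ with the following property: every profile in $\mathcal P$ has in its cell a forecaster giving output $c$ at $t$. By (F3), this property says that a certain $Y$-closed set of profiles is empty. So $Y$ can search for $c$, and thus computes $Z$. This is a contradiction.

Tasks A make the final forecaster accurate, Tasks B give it exclusion number greater than $k$, and Tasks C make it uninformative. *Q.E.D.*

**PROOF OF PROPOSITION 4:** Consider the rational mixtures over $B$ against which any two actions with different payoff vectors earn different payoffs. These mixtures are dense, and their sets of best replies are pairwise equal or disjoint. If the sets were all equal, then by continuity some action would be weakly dominant. So there are rational mixtures $\beta^1,\beta^2$ with disjoint sets of best replies $A^1,A^2$.

Choose $\lambda>0$ such that every action outside $A^i$ loses at least $\lambda$ against $\beta^i$, and set $\bar\varepsilon=(1-\delta)\lambda/12$. Choose a rational mixture $\beta^0$ that holds player 1 to at most $\bar\varepsilon$, and an $L\ge1$ with $\delta^LM\le\bar\varepsilon$.

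For a sequence $x\in\mathcal I$ over $[2]$, let $\tau^x$ play $\beta^{x_{j+1}}$ in period $jL+1$, for $j=0,1,\dots$, and $\beta^0$ in all other periods. Let $\sigma$ be a uniform $\bar\varepsilon$-best response to a fully cautious belief. That belief gives $\tau^x$ positive weight, so the distribution of play under $(\sigma,\tau^x)$ is absolutely continuous with respect to the one that player 1 expects. By Blackwell and Dubins (1962), the total variation distance between the two conditional distributions of future play then tends to zero almost surely.

Let $h$ be the history before period $jL+1$, and write $i=x_{j+1}$. At $h$, player 1 expects at most

$$(1-\delta)u(\sigma(h),\beta^i)+2\bar\varepsilon+o(1).$$

A best reply to $\beta^i$, followed by his maxmin mixture, would give at least $(1-\delta)\max_au(a,\beta^i)-o(1)$. So, almost surely, $\sigma(h)$ gives probability at most $1/4+o(1)$ to actions outside $A^i$. By bounded convergence, for all large $j$ the unconditional probability that his action in period $jL+1$ lies in $A^{x_{j+1}}$ exceeds $2/3$.

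The probability that this action lies in $A^1$ depends on $x$ only through $x_1,\dots,x_j$, and the oracle can compute it to within $1/10$. Name symbol 2 if the estimate exceeds $1/2$, and symbol 1 otherwise. This is a 2-excluder. *Q.E.D.*
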